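\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cost}{\mathfrak c}
\newcommand{\dl}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\underline{\smash{Step #1.}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\outerlim}{lim\,\overline{sup}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

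\begin{document}
\title{Limit Points of Empirical Fréchet Means and a $4/3$-Moment Theorem for Planar Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the strong law of large numbers for Fréchet mean sets, every limit point of empirical means is a population mean. We study the reverse inclusion. Consider the minimizers of $\E[d(Y,q)^\alpha-d(Y,o)^\alpha]$, $\alpha>1$, and assume $\E[d(Y,o)^{p(\alpha-1)}]<\infty$. The strong law needs only $p=1$. If there are $k\geq3$ means, all isolated and in the support of $Y$, then the number of means guaranteed to be limit points is exactly $2$ for $1\le p<\frac43$, exactly $3$ for $\frac43<p<2$, and $k$ for $p\geq2$. The last two guarantees extend to general cost functions and to non-degenerate means in finite dimensional spaces. The exponent $\frac43$ comes from a theorem on random walks. A centered planar walk that is not confined to a line and has a moment of order $p>\frac43$ visits every open cone infinitely often. For each $p<\frac43$, some such walk eventually avoids a quadrant.
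\end{abstract}

\section{Limit Points of Fréchet Mean Sets}

A centered, non-degenerate random walk on $\R$ takes both signs infinitely often \cite{chung51}. So if two candidates have the same expected cost, then each has the smaller empirical cost for infinitely many sample sizes, provided their costs are not almost surely equal. First moments suffice for this. With more than two candidates the situation is different, and this has consequences for Fréchet means.

Let $(\Q,d)$ be a metric space, let $Y,Y_1,Y_2,\dots$ be independent and identically distributed with values in a data space $\mathcal Y$, and let $\cost\colon\mathcal Y\times\Q\to\R$ be a cost function. Set
\[
F(q)=\E[\cost(Y,q)],\quad T_n(q)=\sum_{i=1}^n\cost(Y_i,q),\quad M=\argmin_{q\in\Q}F(q),\quad M_n=\argmin_{q\in\Q}T_n(q).
\]
The elements of $M$ are the \emph{$\cost$-Fréchet means}. If $\mathcal Y=\Q$ and $\cost(y,q)=d(y,q)^\alpha-d(y,o)^\alpha$ for some $o\in\Q$ and $\alpha>0$, they are the \emph{$\alpha$-Fréchet means}.

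\begin{definition}
\begin{enumerate}[label=(\roman*)]
\item The \emph{outer limit} $\outerlim_{n}M_n$ is the set of all $q$ with $\liminf_n d(q,M_n)=0$. We call its elements \emph{limit points}.
\item The \emph{one-sided Hausdorff distance} is $d_\subseteq(M_n,M)=\sup_{q\in M_n}d(q,M)$.
\item $\Q$ is a \emph{Heine--Borel space} if its closed bounded subsets are compact.
\end{enumerate}
\end{definition}

Strong laws assert $\outerlim_n M_n\subseteq M$ or $d_\subseteq(M_n,M)\to0$ almost surely \cite{ziezold77,bhattacharya03,huckemann11,evans24}. Schötz \cite[Corollaries 5.1 and 5.2]{schoetz22} obtains both for $\alpha$-Fréchet means in Heine--Borel spaces. He assumes only $\E[d(Y,o)^{\alpha-1}]<\infty$ if $\alpha>1$, and no moment if $\alpha\le1$. Jaffe \cite{jaffe24} extends this to many infinite dimensional spaces. These theorems do not say whether a given mean is ever approached.

Indeed, \cite[Appendix A]{schoetz22} uses Pólya's recurrence theorem to exhibit medians in $(\R^3,\|\cdot\|_1)$ that are not limit points. The cost of each missed median there is a convex combination of the costs of other medians. This cannot happen to a mean in the support of $Y$. We show that heavy tails are a second obstruction, and we determine how heavy they have to be.

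Let $\alpha>1$. Suppose that $M$ consists of $k\geq3$ isolated points of a Heine--Borel space, all in the support of $Y$, and that $\E[d(Y,o)^{p(\alpha-1)}]<\infty$. By Corollary~\ref{cor:alpha} and Theorem~\ref{thm:sharp}, the smallest possible number of limit points is as follows.
\begin{center}
\begin{tabular}{l|ccc}
moment & $1\le p<\frac43$ & $\frac43<p<2$ & $p\geq2$\\[2pt]\hline
limit points & $2$ & $3$ & $k$
\end{tabular}
\end{center}
Thus, the critical moment for equality in the strong law is $\frac43(\alpha-1)$ for three means and $2(\alpha-1)$ for four or more. We do not decide the single exponent $p=\frac43$. The last column holds in all finite dimensional Heine--Borel spaces, for mean sets of any size. The middle column holds there if $M$ is finite and $F$ grows quadratically around it.

\begin{remark}
One may replace $M_n$ by the set of minimizers of $T_n/n$ up to an error $\epsilon_n\to0$. This only adds limit points, so our lower bounds remain true. Our counterexamples persist for $\epsilon_n=n^{-1/2+\delta}$ with small $\delta>0$.
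\end{remark}

\cite{evans24} gives sufficient conditions for two-sided convergence of $M_n$, which essentially require the mean to be unique in a suitable quotient. \cite{blanchard25} recovers all of $M$ in Hausdorff distance with an error $\epsilon_n$ of order $\sqrt{\log\log n/n}$. That article assumes $2(\alpha-1)$ moments and names the case of fewer moments as an open direction. \cite{miyazaki26} constructs confidence sets for $M$, again for costs of finite variance. Our last column also concerns finite variance and follows from standard tools. The substance of this article is the case of infinite variance.

That case leads to the question of which directions a centered random walk takes infinitely often. Limit points of normalized walks are studied in \cite{kesten70,erickson76}, and recurrent directions are studied systematically in \cite{lopez21}. If the variance is finite, the central limit theorem shows that all directions are recurrent. Our main result, Theorem~\ref{thm:planar}, shows that in the plane any moment beyond $\frac43$ suffices, with no regularity assumption on the tails. We are not aware of an earlier appearance of this threshold.

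We prove the random walk theorem in section~\ref{sec:walk}. We apply it to $\cost$-Fréchet means in section~\ref{sec:gen} and to $\alpha$-Fréchet means in section~\ref{sec:power}. Appendix~\ref{sec:examples} contains the counterexamples, and appendix~\ref{sec:aux} contains three auxiliary lemmas.

\section{Directions of Planar Random Walks}\label{sec:walk}

Let $X,X_1,X_2,\dots$ be independent and identically distributed in $\R^2$, and set $S_n=X_1+\dots+X_n$. We write $\D$ for the closed unit disc and $|A|$ for the Lebesgue measure of a set $A$.

\begin{assumptions}\mbox{ }
\begin{itemize}
\item \textsc{Centered}: $\E[X]=0$.
\item \textsc{Planar}: $X$ is not concentrated on a line.
\item \textsc{Moment}$(p)$: $\E[|X|^p]<\infty$.
\end{itemize}
\end{assumptions}

\begin{theorem}\label{thm:planar}
Assume \textsc{Centered}, \textsc{Planar}, and \textsc{Moment}$(p)$ for some $p>\frac43$. For every $e\in\R^2\setminus\{0\}$ there are $w,\kappa\in(0,\infty)$ such that, almost surely,
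\[
\inf_{t\geq\kappa\sqrt n}|S_n-te|\le w\qquad\text{for infinitely many }n.
\]
In particular, the walk visits every nonempty open cone infinitely often.
\end{theorem}

\begin{remark}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item The conclusion on cones fails for every $p<\frac43$ by Lemma~\ref{lmm:quadrant}. In $\R^3$ it fails for every $p<2$: add an independent simple random walk as a third coordinate to the walk of Lemma~\ref{lmm:escape}.
\item Heuristically, the region explored by time $n$ has area at most $n^{2/p}$. Its extent in each direction grows at least like $\sqrt n$. If $2/p<\frac32$, there must be scales at which no direction grows linearly. At such a scale the walk has no dominating drift and can hit a prescribed half-line.
\item The proof uses several known devices. The scales are chosen like Pólya peaks in function theory. Matrix normalization is as in \cite{hahn80}. Sumsets of level sets of a characteristic function appear in \cite{halasz77}. The use of an integrable resolvent to hit points is classical for Lévy processes \cite{kesten69}.
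\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We may assume $p<2$ and, after a linear change of coordinates, $e=(0,1)$. Write $S_n=(U_n,V_n)$. We proceed in six steps:
\begin{enumerate}
\item Encode the spread of the walk by convex sets of frequencies.
\item Select good scales and normalize.
\item Control the high frequencies on the first axis.
\item Pass to a limiting Lévy process.
\item Bound the time spent near the upper half-axis from below.
\item Deduce that the half-strip is hit.
\end{enumerate}
Constants $C$ may change from line to line. They do not depend on the index $k$ or the level $\Lambda$ introduced below.

\step1 Set $\psi(\xi)=1-\E[e^{i\ip\xi X}]$ and $\rho=|\psi|^{1/2}$. We have
\[
\psi(\xi+\eta)=\psi(\xi)+\psi(\eta)-\E\big[(1-e^{i\ip\xi X})(1-e^{i\ip\eta X})\big]
\]
and $\E[|1-e^{i\ip\xi X}|^2]\le2|\psi(\xi)|$. By the Cauchy--Schwarz inequality, $\rho$ is subadditive. It is also even and continuous. There are $\kappa_0,C_0>0$ and $\delta_0\in(0,1]$ with
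\begin{equation}\label{eq:basic}
\rho(\xi)\geq\kappa_0|\xi|\quad\text{for }|\xi|\le\delta_0,\qquad\rho(\xi)\le C_0|\xi|^{p/2}\quad\text{for all }\xi.
\end{equation}
The first bound follows from \textsc{Planar}, since $\operatorname{Re}\psi(\xi)\geq\frac13\E[\ip\xi X^2;|X|\le1/\delta_0]$ for $|\xi|\le\delta_0$. The second follows from \textsc{Centered}, \textsc{Moment}$(p)$, and $|1-e^{ix}+ix|\le C|x|^p$.

The function $\rho^*(\xi)=\max_{0\le s\le1}\rho(s\xi)$ is even, continuous, subadditive, and non-decreasing along rays. Let $D_r$ be the convex hull of $\{\rho^*\le r\}$. By Carathéodory's theorem, $\rho^*\le3r$ on $D_r$. For $r\le r_0:=\kappa_0\delta_0/2$, \eqref{eq:basic} gives
\begin{equation}\label{eq:discs}
(r/C_0)^{2/p}\,\D\subseteq D_r\subseteq(r/\kappa_0)\,\D.
\end{equation}

\step2 As $p>\frac43$, we can fix $\theta$ with $\frac4p-1<\theta<2$. Note that $\theta>1$. By \eqref{eq:discs}, $|D_r|/r^{1+\theta}\to\infty$ as $r\to0$. For large $k$, let $r_k$ maximize this ratio over $[1/k,r_0]$ up to a factor $2$. Then $r_k\to0$ and
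\begin{equation}\label{eq:peak}
|D_{\Lambda r_k}|\le2\Lambda^{1+\theta}|D_{r_k}|\qquad\text{for }1\le\Lambda\le r_0/r_k.
\end{equation}
By John's ellipsoid theorem, there is a matrix $A_k$ with $A_k\D\subseteq D_{r_k}\subseteq2A_k\D$. Multiplying from the right by an orthogonal matrix, we arrange
\begin{equation}\label{eq:matrix}
A_k=\begin{pmatrix}a_k&b_k\\0&c_k\end{pmatrix},\qquad a_k,c_k>0,\qquad a_k,|b_k|,c_k\le r_k/\kappa_0,
\end{equation}
where the last bounds come from \eqref{eq:discs}. Set $\rho_k(\xi)=\rho(A_k\xi)/r_k$ and $\rho_k^*(\xi)=\rho^*(A_k\xi)/r_k$. Then $\rho_k^*\le3$ on $\D$. By subadditivity,
\begin{equation}\label{eq:upper}
\rho_k(\xi)\le\rho_k^*(\xi)\le3(1+|\xi|).
\end{equation}
In the other direction, there is a constant $C_1$ such that
\begin{equation}\label{eq:lower}
1\le\Lambda\le\frac{r_0}{6r_k}\ \text{ and }\ \rho_k^*(\xi)\le\Lambda\qquad\Longrightarrow\qquad|\xi|\le C_1\Lambda^\theta.
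\end{equation}
To see this, note that the convex set $A_k^{-1}D_{6\Lambda r_k}$ contains $\pm\xi$ and, by \eqref{eq:upper}, the disc $\Lambda\D$. Its area is therefore at least $2\Lambda|\xi|$. By \eqref{eq:peak} and $A_k^{-1}D_{r_k}\subseteq2\D$, its area is at most $8\pi(6\Lambda)^{1+\theta}$.

\step3 The bound \eqref{eq:lower} concerns $\rho_k^*$. The function $\rho_k$ itself might be small at high frequencies, for example if the large jumps are close to a lattice. We show that this effect is negligible.

Fix $\delta\in(0,\delta_0]$ so small that $s_1:=C_0\delta^{p/2}$ satisfies $2C_0^{2/p}\kappa_0^{-1}s_1^{2-2/p}\le r_0/12$. From now on, $k$ is so large that $a_k\le\delta$ and $3r_k\le s_1$. Define the compact symmetric sets
\[
L_k(\Lambda)=\{x\in\R:|x|\le\delta/a_k,\ \rho_k(x,0)\le\Lambda\}.
\]
We claim that, for all $\Lambda\geq3$,
\begin{equation}\label{eq:level}
|L_k(\Lambda)|\le C\Lambda^\theta,\qquad\max L_k(\Lambda)\le C\Lambda^{\theta/(2-\theta)}.
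\end{equation}
By \eqref{eq:basic}, $L_k(s_1/r_k)$ is the whole interval $[-\delta/a_k,\delta/a_k]$. So it suffices to treat $s:=\Lambda r_k\le s_1$.

Write $\ell=|L_k(\Lambda)|$, $a=\max L_k(\Lambda)$, and $j=\lceil2a/\ell\rceil$. As $[-1,1]\subseteq L_k(\Lambda)$, we have $2\le\ell\le2a$, and so $j\le4a/\ell$. Lemma~\ref{lmm:sumset} yields $\rho_k^*(ja,0)\le2j\Lambda$. By \eqref{eq:basic}, $a_ka\le s/\kappa_0$ and $a_k\ell\geq2(s/C_0)^{2/p}$. Hence
\[
j\Lambda r_k=js\le2C_0^{2/p}\kappa_0^{-1}s^{2-2/p}\le r_0/12.
\]
Thus, \eqref{eq:lower} applies at level $2j\Lambda$ and gives $ja\le C_1(2j\Lambda)^\theta$. With $j\le4a/\ell$, this becomes
\[
a^{2-\theta}\ell^{\theta-1}\le C\Lambda^\theta.
\]
Inserting $a\geq\ell/2$ gives the first part of \eqref{eq:level}. Inserting $\ell\geq2$ gives the second.

Now set
\[
h_k(x)=\frac{\mathbf 1\{|x|\le\delta/a_k\}}{1+\rho_k(x,0)^2}\le1.
\]
For large $R$, put $\Lambda_R=(R/C)^{(2-\theta)/\theta}$ with $C$ from \eqref{eq:level}. If $R<|x|\le\delta/a_k$, then $\rho_k(x,0)>\Lambda_R$. Summing over dyadic levels and using $\theta<2$, we obtain, uniformly in $k$,
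\begin{equation}\label{eq:tail}
\int_{|x|>R}h_k(x)\dl x\le\sum_{i\geq0}\frac{|L_k(2^{i+1}\Lambda_R)|}{(2^i\Lambda_R)^2}\le C\Lambda_R^{\theta-2}\xrightarrow{R\to\infty}0.
\end{equation}
In particular, $\int h_k\le C$.

\step4 Let $\nu$ be a Poisson process of rate one, independent of the walk. Set
\[
Z_k(t)=A_k^\top S_{\nu(t/r_k^2)},\qquad\text{where }A_k^\top S_n=(a_kU_n,\ b_kU_n+c_kV_n).
\]
Then $\E[e^{i\ip\xi{Z_k(t)}}]=e^{-t\Psi_k(\xi)}$ with $|\Psi_k|=\rho_k^2$. The Lévy measure $\Pi_k$ of $Z_k$ satisfies
\[
\int\min(1,|z|^2)\,\Pi_k(\mathrm dz)\le C\int_\D\operatorname{Re}\Psi_k(\xi)\dl\xi\le C.
\]
Put $\lambda_k=\Pi_k(|z|>1)$ and $\lambda=1+2\sup_k\lambda_k<\infty$. Let $\tilde Z_k$ be $Z_k$ without its jumps of norm larger than $1$, and let $\tilde\Psi_k$ be its exponent. Then $|\tilde\Psi_k-\Psi_k|\le\lambda-1$.

The functions $\tilde\Psi_k$ are uniformly bounded on $\D$ and have uniformly bounded second derivatives. Along a subsequence, to which we now pass, they converge locally uniformly to a function $\Psi$. By Lévy's continuity theorem, $\Psi$ is the exponent of a Lévy process $Z$. From \eqref{eq:lower} we get
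\[
\max_{0\le s\le1}|\Psi(s\xi)|\geq(|\xi|/C_1)^{2/\theta}-\lambda\qquad\text{for }|\xi|>C_1.
\]
As $2/\theta>1$, Lemma~\ref{lmm:support} shows that the resolvent measures
\[
R_\mu=\int_0^\infty e^{-\mu t}\,\P(Z(t)\in\cdot\,)\dl t,\qquad\mu>0,
\]
have support $\R^2$.

Since $\operatorname{Re}\tilde\Psi_k\geq0$, we have $|\lambda+\tilde\Psi_k|\geq\frac12(\lambda+|\tilde\Psi_k|)\geq\frac12(1+\rho_k^2)$. Moreover, $\rho_k(\xi_1,0)\le\rho_k(\xi)+3(1+|\xi_2|)$ by \eqref{eq:upper}. Therefore,
\begin{equation}\label{eq:dom}
\frac{\mathbf 1\{|\xi_1|\le\delta/a_k\}}{|\lambda+\tilde\Psi_k(\xi)|}\le C(1+\xi_2^2)\,h_k(\xi_1).
\end{equation}

\step5 Write $\hat g(y)=\int e^{-ixy}g(x)\dl x$. Fix a Schwartz function $\chi\geq0$ with $\int\chi=1$, $\chi>0$ on $[-1,1]$, and $\hat\chi$ supported in $[-\delta,\delta]$. For example, take a multiple of $\hat f^{\,2}$ for an even bump function $f\geq0$ supported in $[-\delta/2,\delta/2]$. Let $\chi_k(x)=\chi(x/a_k)/a_k$. For bounded $g\geq0$, define
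\[
u_k(x,g)=\E\left[\int_0^\infty e^{-\lambda t}\chi_k\big(\tilde Z_{k,1}(t)-x\big)\,g\big(\tilde Z_{k,2}(t)\big)\dl t\right].
\]
Fourier inversion, \eqref{eq:dom}, and $\int h_k\le C$ give
\begin{equation}\label{eq:green}
u_k(x,1)=\frac1{2\pi}\int\frac{\hat\chi(a_k\xi_1)e^{-ix\xi_1}}{\lambda+\tilde\Psi_k(\xi_1,0)}\dl\xi_1\le C_2\qquad\text{for all }x\text{ and }k.
\end{equation}
For smooth, compactly supported $g\geq0$, we get in the same way
\[
u_k(x,g)=\frac1{4\pi^2}\int_{\R^2}\frac{\hat\chi(a_k\xi_1)\hat g(\xi_2)e^{-ix\xi_1}}{\lambda+\tilde\Psi_k(\xi)}\dl\xi\ \xrightarrow{k\to\infty}\ \frac1{4\pi^2}\int_{\R^2}\frac{\hat g(\xi_2)e^{-ix\xi_1}}{\lambda+\Psi(\xi)}\dl\xi=:u(x,g).
\]
Here the integrands converge locally uniformly because $a_k\to0$, and their tails are uniformly small in $L^1$ by \eqref{eq:tail} and \eqref{eq:dom}. In particular, the last integral converges absolutely. So $u(\cdot,g)$ is a bounded continuous density of the measure $\int g(z_2)\mathbf 1\{z_1\in\cdot\,\}R_\lambda(\mathrm dz)$.

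We claim that $u(0,g)>0$ for some such $g$ supported in $(1,\infty)$. As $R_\lambda\neq0$, there are a smooth, compactly supported $g_0\geq0$ and a point $x_0$ with $u(x_0,g_0)>0$. Choose $H$ with $H+\operatorname{supp}g_0\subseteq(3,\infty)$. Then choose $g$, supported in $(1,\infty)$, with $g(v+v')\geq g_0(v)$ for all $v$ and all $v'\in[H-1,H+1]$. The resolvent identity gives $R_\lambda\geq R_{\lambda+1}*R_\lambda$. Hence
\[
u(x,g)\geq\int_{|z_2-H|\le1}u(x-z_1,g_0)\,R_{\lambda+1}(\mathrm dz)
\]
for almost all $x$, and by continuity for all $x$. For $x=0$, the integrand is positive near $z=(-x_0,H)$. This point lies in the support of $R_{\lambda+1}$, which proves the claim.

\step6 Fix this $g$. For $w>1$, let $\sigma_k$ be the first time at which $\tilde Z_k$ enters the half-strip
\[
G_k=\{z\in\R^2:|z_1|\le wa_k,\ z_2\geq1\}.
\]
We split $u_k(0,g)$ according to whether $|\tilde Z_{k,1}(t)|\le wa_k$. By the strong Markov property and \eqref{eq:green}, the part where this holds is at most $C_2\|g\|_\infty\E[e^{-\lambda\sigma_k}]$. For the other part, we use
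\[
\chi(y)\mathbf 1\{|y|>w\}\le C\sum_{i\in\Z,\,|i|\geq w-1}\Big(\max_{[i-1,i+1]}\chi\Big)\,\chi(y-i).
\]
By \eqref{eq:green} and the rapid decay of $\chi$, this part is at most $u(0,g)/2$ for all $k$, once $w$ is fixed large enough. Consequently, there is $\varepsilon>0$ with $\E[e^{-\lambda\sigma_k}]\geq2\varepsilon$ for all large $k$.

Let $\tau'$ be an independent exponential time with rate $\lambda-\lambda_k\geq1$. Let $\tau$ be the minimum of $\tau'$ and the time of the first removed jump. Then $\tau$ is exponential with rate $\lambda$ and independent of $\tilde Z_k$, and $Z_k=\tilde Z_k$ before $\tau$. Thus, $Z_k$ enters $G_k$ before $\tau'$ with probability at least $\P(\sigma_k<\tau)\geq2\varepsilon$. The number of steps $\nu(\tau'/r_k^2)$ has expectation at most $r_k^{-2}$. By Markov's inequality, with probability at least $\varepsilon$ there is $n\le1/(\varepsilon r_k^2)$ with $A_k^\top S_n\in G_k$. For large $k$, such an $n$ satisfies, by \eqref{eq:matrix},
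\[
|U_n|\le w,\qquad V_n\geq\frac{1-|b_k|w}{c_k}\geq\frac{\kappa_0}{2r_k}\geq\kappa\sqrt n,\qquad\text{where }\kappa=\frac{\kappa_0\sqrt\varepsilon}2.
\]
With probability at least $\varepsilon$, this happens for infinitely many $k$. As $r_k\to0$, it then happens for infinitely many $n$. The event that $|U_n|\le w$ and $V_n\geq\kappa\sqrt n$ for infinitely many $n$ is exchangeable. By the Hewitt--Savage zero-one law, it has probability one.
\end{proof}

\section{Limit Points for $\cost$-Fréchet Mean Sets}\label{sec:gen}

Let $\Q$, $\cost$, $F$, $T_n$, $M$, and $M_n$ be as in section~1, with $\cost(Y,q)$ integrable for every $q$. Denote the open ball with center $m$ and radius $\eta$ by $\mathrm B_\eta(m)$. Fix a compact set $B\subseteq\Q$ that contains $M$ in its interior.

\begin{assumptions}\mbox{ }
\begin{itemize}
\item \textsc{Consistent}: $M$ is nonempty and compact. Almost surely, $M_n\neq\emptyset$ for large $n$ and $d_\subseteq(M_n,M)\to0$.
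\item \textsc{Lipschitz}$(p)$: There is a function $W$ with $\E[W(Y)^p]<\infty$ and $|\cost(y,q)-\cost(y,q')|\le W(y)d(q,q')$ for all $y$ and all $q,q'\in B$.
\item \textsc{FiniteDimension}: There are $C,s<\infty$ such that, for all $\epsilon\in(0,1]$, $B$ is covered by $C\epsilon^{-s}$ balls of radius $\epsilon$ with centers in $B$.
\item \textsc{Exposed}: For all $m\in M$ and $\eta>0$ there is a bounded measurable $g$ with $\E[g(Y)(\cost(Y,q)-\cost(Y,m))]>0$ for all $q\in M\setminus\mathrm B_\eta(m)$.
\item \textsc{QuadraticGrowth}: There is $\gamma>0$ with $F(q)-\inf F\geq\gamma\,d(q,M)^2$ for all $q\in B$.
\end{itemize}
\end{assumptions}

\begin{remark}\mbox{ }
\begin{itemize}
\item On \textsc{Exposed}: Let $M$ be finite. By the Hahn--Banach theorem, the condition says that no $\cost(Y,m)$, $m\in M$, is almost surely a convex combination of the others.
\item On \textsc{QuadraticGrowth}: On a Riemannian manifold, it holds for small $B$ if $F$ is twice continuously differentiable near each mean, with positive definite Hessian. If $M$ consists of isolated points of $\Q$, it holds with $B=M$.
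\end{itemize}
\end{remark}

\begin{theorem}\label{thm:two}
Assume \textsc{Consistent}, \textsc{FiniteDimension}, \textsc{Exposed}, and \textsc{Lipschitz}$(2)$. Then $\outerlim_nM_n=M$ almost surely.
\end{theorem}

\begin{proof}
Fix $m\in M$ and $\eta>0$, and take $g$ from \textsc{Exposed}. Define centered random elements of $C(B)$ by
\[
\Delta_i(q)=\cost(Y_i,q)-\cost(Y_i,m)-F(q)+F(m).
\]
They vanish at $m$ and have square integrable Lipschitz constants, and $B$ has a finite entropy integral. Under these conditions, the central limit theorem of \cite{jain75} states that $\Gamma_n=n^{-1/2}\sum_{i\le n}\Delta_i$ converges weakly in $C(B)$ to a centered Gaussian element $\Gamma$ with the covariance of $\Delta_1$.

Let $h=\E[g(Y_1)\Delta_1]$. For every continuous linear functional $f$, we have $|f(h)|^2\le\E[g(Y)^2]\,\E[f(\Gamma)^2]$. So $h$ lies in the Cameron--Martin space of $\Gamma$, and hence in its support. By \textsc{Exposed}, $h>0$ on the compact set $M\setminus\mathrm B_\eta(m)$. Thus, there are $\varepsilon>0$ and an open set $O$ with $M\subseteq O\subseteq B$ such that $h>\varepsilon$ on $O\setminus\mathrm B_\eta(m)$.

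The probability of $\|\Gamma_n-h\|_\infty<\varepsilon$ is bounded away from $0$ for large $n$. By the Hewitt--Savage law, this event occurs infinitely often, almost surely. When it occurs,
\[
T_n(q)-T_n(m)\geq\sqrt n\,\Gamma_n(q)>0\qquad\text{for all }q\in O\setminus\mathrm B_\eta(m).
\]
By \textsc{Consistent}, $\emptyset\neq M_n\subseteq O$ for large $n$. So $M_n\subseteq\mathrm B_\eta(m)$ infinitely often. Let $m$ run through a countable dense subset of $M$, and let $\eta$ be rational. As the outer limit is closed, it contains $M$. The other inclusion follows from \textsc{Consistent}.
\end{proof}

\begin{theorem}\label{thm:fourthirds}
Assume \textsc{Consistent}, \textsc{FiniteDimension}, \textsc{Exposed}, \textsc{QuadraticGrowth}, and \textsc{Lipschitz}$(p)$ for some $p>\frac43$.
\begin{enumerate}[label=(\roman*)]
\item If the random variables $\cost(Y,m)-\cost(Y,m')$, $m,m'\in M$, span a space of dimension at most $2$, then $\outerlim_nM_n=M$ almost surely.
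\item If $M$ is finite, then almost surely $\outerlim_nM_n$ has at least $\min(3,\#M)$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 We first show that little is gained by leaving $M$. Assume $p\le2$ without loss of generality, and choose $\beta\in(\frac1p,\frac34)$. By Lemma~\ref{lmm:deviation} and \textsc{QuadraticGrowth}, almost surely the following holds for large $n$. If $q\in B$ and $a$ is a point of $M$ nearest to $q$, then
\begin{equation}\label{eq:gain}
T_n(q)-T_n(a)\geq n\gamma\,d(q,a)^2-Cn^\beta d(q,a)-C\geq-C'n^{2\beta-1}.
\end{equation}
The right-hand side is $o(\sqrt n)$.

\step2 Let $A\subseteq M$ be nonempty and compact, and let $m\in M\setminus A$. Suppose that the variables $\cost(Y,a)-\cost(Y,m)$, $a\in A$, span a space of dimension at most $2$. We claim that, almost surely,
\begin{equation}\label{eq:meets}
\outerlim_nM_n\ \cap\ \overline{M\setminus A}\neq\emptyset.
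\end{equation}
By \textsc{Exposed}, the dimension is not $0$. Take a basis of the span as the coordinates of a random vector $X$. If the dimension is $1$, add an independent random sign as a second coordinate. Then $X$ satisfies \textsc{Planar} and \textsc{Moment}$(p)$. It satisfies \textsc{Centered} because $F$ is constant on $M$.

Write $\cost(Y,a)-\cost(Y,m)=\ip{f_a}X$. By \textsc{Lipschitz}$(p)$, the map $a\mapsto f_a$ is continuous. Take $g$ from \textsc{Exposed} with $\eta=d(m,A)$, and set $e=\E[g(Y)X]$. Then $\min_{a\in A}\ip{f_a}e>0$. Theorem~\ref{thm:planar} provides $\kappa'>0$ such that, almost surely, for infinitely many $n$,
\[
T_n(a)-T_n(m)=\ip{f_a}{S_n}\geq\kappa'\sqrt n\qquad\text{for all }a\in A.
\]
(To have the identity for all $a$ at once, use a countable dense subset of $A$ and continuity.) For large $n$ of this kind, \eqref{eq:gain} shows that no $q\in B$ with a nearest point in $A$ minimizes $T_n$. By \textsc{Consistent} and the compactness of $M$, we obtain \eqref{eq:meets}.

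\step3 For (i), apply \eqref{eq:meets} to $A=M\setminus\mathrm B_\eta(m)$ whenever this set is nonempty, with countably many $m$ and $\eta$ as in the previous proof. For (ii), apply it to every proper subset $A$ of $M$ with one or two elements. The outer limit is a nonempty subset of $M$, and it is contained in none of these sets.
\end{proof}

\section{Limit Points for $\alpha$-Fréchet Mean Sets}\label{sec:power}

Let $Y$ take values in $\Q$, fix $o\in\Q$ and $\alpha>0$, and set $\cost(y,q)=d(y,q)^\alpha-d(y,o)^\alpha$. We call $\Q$ \emph{finite dimensional} if every compact subset satisfies \textsc{FiniteDimension}. Complete Riemannian manifolds and their quotients by compact groups of isometries are finite dimensional Heine--Borel spaces.

\begin{corollary}\label{cor:alpha}
Let $\Q$ be a Heine--Borel space. If $\alpha>1$, assume $\E[d(Y,o)^{p(\alpha-1)}]<\infty$ for some $p\geq1$. Assume that $M$ is contained in the support of $Y$. The following statements hold almost surely.
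\begin{enumerate}[label=(\roman*)]
\item Let $\alpha\le1$ or $p\geq2$. If $\Q$ is finite dimensional, then $\outerlim_nM_n=M$.
\item Let $\alpha>1$ and $p>\frac43$. If $\Q$ is finite dimensional, $M$ is finite, and \textsc{QuadraticGrowth} holds, then there are at least $\min(3,\#M)$ limit points.
\item If $M$ consists of isolated points of $\Q$, then there are at least $\min(2,\#M)$ limit points. Moreover, (i) and (ii) then hold without the assumptions on dimension and growth.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha<1$, replace $d$ by the metric $d^\alpha$. This preserves all assumptions, so we may suppose $\alpha\geq1$. Then \textsc{Consistent} is the strong law \cite[Corollaries 5.1 and 5.2]{schoetz22}; see also \cite[Corollaries 3.9 and 4.1]{jaffe24}.

If $B\subseteq\mathrm B_R(o)$, the Lipschitz condition holds with $W(y)=\alpha(d(y,o)+R)^{\alpha-1}$, which is constant for $\alpha=1$. For \textsc{Exposed}, let $g$ be the indicator of $\mathrm B_{\eta/2}(m)$. This ball has positive probability, and its points are strictly closer to $m$ than to any $q\notin\mathrm B_\eta(m)$. Now Theorems~\ref{thm:two} and~\ref{thm:fourthirds} yield (i) and (ii).

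In case (iii), $M$ is finite and we can take $B=M$. Then \textsc{FiniteDimension} and \textsc{QuadraticGrowth} are trivial, and $M_n\subseteq M$ for large $n$. For distinct $m,m'\in M$, the walk $T_n(m)-T_n(m')$ is centered and, by \textsc{Exposed}, non-degenerate. It is positive infinitely often, so $m$ is not the only limit point.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\alpha>1$ and $k\geq3$. Let $r=2$ and $1\le p<\frac43$, or let $r=3$ and $1\le p<2$. There are a metric space $\Q$ whose bounded subsets are finite and a random variable $Y$ in $\Q$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\E[d(Y,o)^{p(\alpha-1)}]<\infty$.
\item $M$ consists of $k$ points, each of which is an atom of $Y$.
\item Almost surely, $\outerlim_nM_n$ has at most $r$ elements.
\end{enumerate}
For some $\delta>0$, (iii) remains true if $M_n$ is replaced by the set of minimizers of $T_n/n$ up to the error $n^{-1/2+\delta}$.
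\end{theorem}

The construction is given in appendix~\ref{ssec:space}.

\appendix
\section{Examples: Means That Are Never Approached}\label{sec:examples}

\subsection{A Centered Walk That Avoids a Quadrant}

We give each coordinate rare large upward jumps, compensated by a downward drift. The jump sizes of the two coordinates are interlaced, so that at all large times at least one coordinate is dominated by its drift.

\begin{lemma}\label{lmm:quadrant}
Let $1\le p<\frac43$. There are $\delta>0$ and a random vector $X$ in $\R^2$ with independent coordinates that satisfies \textsc{Centered}, \textsc{Planar}, and \textsc{Moment}$(p)$, such that almost surely
\[
\min(U_n,V_n)\le-n^{1/2+\delta}\qquad\text{for all large }n,
\]
where $S_n=(U_n,V_n)$. Each bounded set contains only finitely many values of $X$.
\end{lemma}

\begin{proof}
Fix $\beta\in(p,\frac43)$. The polynomial $\phi(s)=2(\beta-1)s^2-\beta s+2-\beta$ satisfies $\phi(1)=0$ and $\phi'(1)=3\beta-4<0$. Choose $s>1$ with $\phi(s)<0$.

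For $j\geq1$, set $a_j=\exp(s^j)$ and $\pi_j=a_j^{-\beta}$. Let $I_j$ be independent Bernoulli variables with parameters $\pi_j$. Define
\[
\zeta_j=a_j(I_j-\pi_j),\qquad X=\Big(\sum_{j\text{ even}}\zeta_j,\ \sum_{j\text{ odd}}\zeta_j\Big).
\]
The series converge in $L^p$, since $\|\zeta_j\|_p\le2a_j^{1-\beta/p}$. Almost surely, only finitely many $I_j$ are nonzero. As $a_j\to\infty$, this gives the last claim.

Let $N_j=\lfloor a_j^\beta/j^2\rfloor$. Then $\sum_jN_j\sum_{i\geq j}\pi_i<\infty$. By the Borel--Cantelli lemma, almost surely for all large $j$, no indicator $I_i$ with $i\geq j$ equals $1$ during the first $N_j$ steps. For $n\le N_j$, the coordinate of $S_n$ with the parity of $j$ is then at most
\[
R^{(j)}_n-n\mu_j,\qquad\mu_j=a_j^{1-\beta}.
\]
Here $R^{(j)}$ is the centered walk formed from those $\zeta_i$ of that parity with $i\le j-2$. Its steps have variance at most $Ca_{j-2}^{2-\beta}$. Kolmogorov's maximal inequality on dyadic blocks gives, for large $j$,
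\[
\P\big(R^{(j)}_n\geq n\mu_j/2\text{ for some }n\geq N_{j-1}\big)\le\frac{Ca_{j-2}^{2-\beta}}{N_{j-1}\mu_j^2}\le Cj^2a_{j-2}^{\phi(s)}.
\]
This is summable. So almost surely, for large $j$ and $N_{j-1}\le n\le N_j$, we have $\min(U_n,V_n)\le-n\mu_j/2$. For these $n$, we have $n\le a_{j-2}^{\beta s^2}$ and, as $\phi(s)<0$, also $n\mu_j^2\geq a_{j-2}^{2-\beta}/(2j^2)$. Hence any $\delta<(2-\beta)/(2\beta s^2)$ works.
\end{proof}

\subsection{A Centered Walk That Escapes Quickly}

The next lemma is a crude form of the known rate of escape of stable processes \cite{takeuchi64}.

\begin{lemma}\label{lmm:escape}
Let $1\le p<2$ and $\frac12<\gamma<\frac1p$. There is a symmetric random vector $X$ in $\Z^2$ that satisfies \textsc{Moment}$(p)$, such that almost surely $|S_n|\geq n^\gamma$ for all large $n$.
\end{lemma}

\begin{proof}
Choose $\beta\in(p,2)$ and $\gamma'$ with $\gamma<\gamma'<1/\beta$. Let $Z_n$ be a planar walk with isotropic $\beta$-stable steps. For large $N$, put $R=(2N)^{\gamma'}$, so that $R^\beta\le N$. As $Z_1$ has a bounded density, the expected number of $n\in[N,3N]$ with $|Z_n|\le2R$ is at most $CR^2N^{1-2/\beta}$.

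Suppose that $|Z_n|\le R$ for a first time $n\in[N,2N]$. By scaling, at each of the next $\lfloor R^\beta\rfloor$ times the walk lies in $2R\,\D$ with conditional probability at least $\P(|Z_1|\le1)$. So such an $n$ exists with probability at most $C(RN^{-1/\beta})^{2-\beta}$. This is summable over dyadic $N$, and so $|Z_n|\geq n^{\gamma'}$ eventually.

Finally, round each step to the nearest point of $\Z^2$. The rounding errors are bounded and symmetric, so their sum is almost surely $O(\sqrt{n\log\log n})$.
\end{proof}

\subsection{From Walks to Metric Spaces}\label{ssec:space}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first define a centered random vector $\Xi$ in $\R^k$. For $r=2$, let $\Xi=(X,0,\dots,0)$ with $X$ from Lemma~\ref{lmm:quadrant}. For $r=3$, let $\Xi=(\ip{f_1}X,\ip{f_2}X,\ip{f_3}X,0,\dots,0)$, where $X$ is from Lemma~\ref{lmm:escape} and $f_1,f_2,f_3$ are unit vectors with sum $0$. In both cases $\E[|\Xi|^p]<\infty$, and each bounded set contains only finitely many values of $\Xi$. Moreover, there is $\delta'>0$ such that the smallest of the first $r$ coordinates of the walk with step $\Xi$ is eventually at most $-n^{1/2+\delta'}$.

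Take points $m_1,\dots,m_k$ and join each pair by an edge of length $1$. For each value $x$ of $\Xi$, add a point $y_x$. Join it to each $m_j$ by an edge of length
\[
(R_x^\alpha+x_j)^{1/\alpha},\qquad\text{where }R_x=K(1+|x|)^{1/(\alpha-1)}.
\]
If $K$ is large, this length differs from $R_x$ by at most $\frac12$, so every edge is a shortest path. Let $\Q$ be the vertex set with the path metric. Its bounded subsets are finite.

Let $Y$ be uniform on $\{m_1,\dots,m_k\}$ with probability $\frac23$, and let $Y=y_\Xi$ otherwise. Then (i) holds. As $\E[\Xi]=0$, the function $F$ takes the same value at all $m_j$. For $z\neq y_x$, we have $d(z,y_x)\geq d(z,m_1)+R_x-\frac32$. Hence
\[
F(y_x)-F(m_1)\geq\tfrac23(R_x-\tfrac32)^\alpha-\tfrac13(R_x+\tfrac12)^\alpha>0
\]
for large $K$. This proves (ii).

Up to a term that does not depend on $j$, the vector $(T_n(m_j))_{j\le k}$ is a sum of two walks. The first has step $\Xi$ and has made about $n/3$ steps. The second has bounded centered steps, so it is $O(\sqrt{n\log\log n})$. Almost surely, for all $j>r$ and large $n$, it follows that
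\[
T_n(m_j)-\min_{i\le r}T_n(m_i)>n^{1/2+\delta'/2}.
\]
So $m_j$ is eventually not a minimizer of $T_n/n$, even up to the error $n^{-1/2+\delta'/2}$. All limit points lie in $M$ by the strong law, which \cite{schoetz22} states for approximate minimizers as well. As $\Q$ is discrete, (iii) follows.
\end{proof}

If the means are not isolated, the exponent $\frac43$ in Theorem~\ref{thm:fourthirds} cannot be lowered even for two means.

\begin{example}
Let $1\le p<\frac43$, and take $X$ from Lemma~\ref{lmm:escape} with $\gamma>\frac34$. Let $\Q$ consist of the disc $\D$ and an isolated point $m$. Let $Y=(X,\sigma)$ with an independent random sign $\sigma$. Set $\cost(Y,m)=\sigma$ and $\cost(Y,q)=|q|^2-2\ip Xq$ for $q\in\D$. Then $M=\{0,m\}$, and all assumptions of Theorem~\ref{thm:fourthirds} hold except $p>\frac43$. For large $n$, we have $\min_\D T_n=-|S_n|^2/n\le-n^{2\gamma-1}$, whereas $T_n(m)=O(\sqrt{n\log\log n})$. So $0$ is the only limit point.
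\end{example}

\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lmm:sumset}
Let $f\colon\R\to[0,\infty)$ be even and subadditive. Let $L\subseteq\R$ be compact and symmetric, with $|L|>0$ and $f\le\Lambda$ on $L$. Set $a=\max L$ and $j=\lceil2a/|L|\rceil$. Then $f\le2j\Lambda$ on $[-ja,ja]$.
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform probability measure on the circle $\R/a\Z$. Raikov's inequality \cite{raikov39} states that $\mu(A+A')\geq\min(1,\mu(A)+\mu(A'))$ for nonempty compact sets $A,A'$. The image of $L\cap[0,a]$ in the circle has measure $|L|/(2a)$. Its $j$-fold sumset is therefore compact and of full measure, so it is the whole circle. Thus, every $x\in[0,ja]$ can be written as $y+ia$, where $y\in[0,ja]$ is a sum of $j$ elements of $L$ and $i\in\Z$. Necessarily $|i|\le j$. As $a\in L$, we get $f(x)\le2j\Lambda$.
\end{proof}

\begin{lemma}\label{lmm:support}
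Let $Z$ be a Lévy process in $\R^2$ with exponent $\Psi$. Assume
\[
\max_{0\le s\le1}|\Psi(s\xi)|\big/|\xi|\xrightarrow{|\xi|\to\infty}\infty.
\]
Then every resolvent measure of $Z$ has support $\R^2$.
\end{lemma}

\begin{proof}
By stochastic continuity, the support $\Sigma$ is the closure of the union of the supports of $Z(t)$, $t\geq0$. It is a closed additive semigroup and contains $0$.

If $\ip\xi z\geq0$ on $\Sigma$ for some $\xi\neq0$, then $\ip\xi Z$ is a subordinator. This implies $|\Psi(s\xi)|\le C(1+|s|)$, contrary to the assumption. So the convex cone generated by $\Sigma$ is $\R^2$.

Let $z\in\Sigma$, and write $-z=\sum_it_iz_i$ with finitely many $z_i\in\Sigma$ and $t_i\geq0$. By Dirichlet's approximation theorem, there are integers $n\geq1$ and $n_i\geq0$ for which all $|nt_i-n_i|$ are as small as we like. Then $(n-1)z+\sum_in_iz_i\in\Sigma$ is arbitrarily close to $-z$. Hence $\Sigma$ is a closed subgroup.

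If $\Sigma\neq\R^2$, there is $\xi\neq0$ with $e^{i\ip\xi z}=1$ on $\Sigma$, and so $\Psi(\xi)=0$. As $|\Psi|^{1/2}$ is subadditive and continuous, $\Psi$ is then bounded on $\R\xi$. This again contradicts the assumption.
\end{proof}

\begin{lemma}\label{lmm:deviation}
Assume \textsc{FiniteDimension} and \textsc{Lipschitz}$(p)$ with $p\in(1,2]$. Let $\beta\in(\frac1p,1)$. There is $C<\infty$ such that, almost surely, for all large $n$ and all $q,a\in B$,
\[
\big|T_n(q)-T_n(a)-n(F(q)-F(a))\big|\le Cn^\beta d(q,a)+C.
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $\Delta_n(q,a)$. Write $W=W(Y)$ and $W_i=W(Y_i)$. For $N\in\{1,2,4,\dots\}$, take a $1/N$-net of $B$ with at most $CN^s$ points. Almost surely, for large $N$, we have $\max_{i\le N}W_i\le N^{1/p}$ and $\sum_{i\le N}W_i\le CN$.

For distinct net points $q,a$, consider the variables
\[
\frac{\cost(Y_i,q)-\cost(Y_i,a)}{d(q,a)}\,\mathbf 1\{W_i\le N^{1/p}\}.
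\]
They are bounded by $N^{1/p}$. For a sum of $n\le N$ of them, the variance is at most $N^{2/p}\E[W^p]$, and the truncation changes the expectation by at most $N^{1/p}\E[W^p]$. By Bernstein's inequality, the sum deviates from its expectation by more than $N^\beta$ with probability at most $2\exp(-N^{\beta-1/p}/C)$. This remains summable in $N$ after a union bound over $n\le N$ and all pairs of net points.

So almost surely, for large $N$, we have $\Delta_n(q,a)\le2N^\beta d(q,a)$ for all $n\le N$ and all net points $q,a$. Moving arbitrary $q,a\in B$ to the net changes $\Delta_n(q,a)$ by at most $\frac2N\big(\sum_{i\le N}W_i+N\E[W]\big)\le C$, and it changes $d(q,a)$ by at most $2/N$. Choosing $N$ with $N/2<n\le N$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bhattacharya03} R.~Bhattacharya and V.~Patrangenaru (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds I. \emph{Ann. Statist.} 31.
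\bibitem{blanchard25} M.~Blanchard and A.~Q.~Jaffe (2025). Fréchet mean set estimation in the Hausdorff metric, via relaxation. \emph{Bernoulli} 31. arXiv:2212.12057.
\bibitem{chung51} K.~L.~Chung and W.~H.~J.~Fuchs (1951). On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.} 6.
\bibitem{erickson76} K.~B.~Erickson (1976). Recurrence sets of normed random walk in $\R^d$. \emph{Ann. Probab.} 4.
\bibitem{evans24} S.~N.~Evans and A.~Q.~Jaffe (2024). Limit theorems for Fréchet mean sets. \emph{Bernoulli} 30. arXiv:2012.12859.
\bibitem{hahn80} M.~G.~Hahn and M.~J.~Klass (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \emph{Ann. Probab.} 8.
\bibitem{halasz77} G.~Halász (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8.
\bibitem{huckemann11} S.~F.~Huckemann (2011). Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. \emph{Ann. Statist.} 39.
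\bibitem{jaffe24} A.~Q.~Jaffe (2024). Fréchet means in infinite dimensions. arXiv:2410.17214.
\bibitem{jain75} N.~C.~Jain and M.~B.~Marcus (1975). Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} 19.
\bibitem{kesten69} H.~Kesten (1969). Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.} 93.
\bibitem{kesten70} H.~Kesten (1970). The limit points of a normalized random walk. \emph{Ann. Math. Statist.} 41.
\bibitem{lopez21} A.~López Hernández and A.~R.~Wade (2020). Angular asymptotics for random walks. arXiv:2003.08108.
\bibitem{miyazaki26} R.~Miyazaki (2026). Inference for Fréchet mean sets. arXiv:2610.18646.
\bibitem{raikov39} D.~A.~Raikov (1939). On the addition of point-sets in the sense of Schnirelmann. \emph{Mat. Sbornik} 5.
\bibitem{schoetz22} C.~Schötz (2022). Strong laws of large numbers for generalizations of Fréchet mean sets. \emph{Statistics} 56. arXiv:2012.12762.
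\bibitem{takeuchi64} J.~Takeuchi (1964). On the sample paths of the symmetric stable processes in spaces. \emph{J. Math. Soc. Japan} 16.
\bibitem{ziezold77} H.~Ziezold (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \emph{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}.
\end{thebibliography}
\end{document}
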